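\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{An elementary proof of uniform concentration\\ for imbalanced classification with synthetic oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmad, Kalan, Portier and Stupfler proved that averages over \textsc{Smote} samples concentrate around their minority class expectations, uniformly over a class of bounded Lipschitz functions. Their proof imports the Talagrand--Bousquet inequality and a Vapnik--Chervonenkis bound on nearest neighbor distances. We give a short proof of the same theorem that imports neither result and loses nothing in the assumptions or constants. The main step reveals the observations one at a time, while giving a larger weight to those not yet revealed. This produces Bousquet's exponential moment bound from convexity and Taylor's formula. The nearest neighbor term needs only a binomial estimate.
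\end{abstract}

\section{Introduction}

When one class is rare in a training set, a common remedy is to manufacture more examples of it. \textsc{Smote} \citep{chawla} places new points on segments between neighboring minority observations, and kernel density estimation-based oversampling (\textsc{Kdeo}) adds noise to resampled ones. To justify training on such points, one must compare synthetic averages with true minority expectations, simultaneously for all candidate loss functions.

Theorem~1 of \citet{ahmad} makes this comparison for \textsc{Smote}. Its deviation terms involve the variance of the functions, with the sharp Gaussian constant. The proof splits the error into two sampling errors and a displacement error. The sampling errors are handled by the inequality of \citet{talagrand} in the form due to \citet{bousquet}. That result rests on tensorization of entropy, a modified logarithmic Sobolev inequality and the integration of a differential inequality. The displacement is handled by a lemma of \citet{xue}, which rests on Vapnik--Chervonenkis relative deviation bounds for Euclidean balls.

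We keep the splitting and dispense with both bodies of theory. The argument has the following features.

\medskip
\noindent\textbullet\ \textbf{Sampling errors by a direct induction.}
In the supremum of the empirical process, we weight the revealed observations by $\lambda$ and the others by some $\gamma>\lambda$. When an observation is revealed, the drop in its weight pays for the random part of its conditional variance. This proves the required exponential bound in half a page (Lemma~\ref{lem:laplace}).

\medskip
\noindent\textbullet\ \textbf{Displacement by counting.}
\textsc{Smote} looks for neighbors only at the observed minority points. A binomial estimate at each of these points therefore replaces uniformity over all balls.

\medskip
\noindent\textbullet\ \textbf{No loss of strength.}
We obtain the full theorem, with a slightly smaller neighbor term. The \textsc{Kdeo} analogue and both excess risk bounds for empirical risk minimization follow in a few more lines. The separate analysis of kernel plug-in rules in \citet[Section~3.2]{ahmad} is not considered here.

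\medskip
\noindent\textbf{Related Work.}
Convergence of \textsc{Smote} samples to the minority distribution is studied by \citet{sakho} and \citet{kamalov}. \citet{xia} bound the excess risk under different assumptions, which are in some respects weaker. Their bound on the minority sampling error involves the range of the loss in place of its variance, so it does not give the theorem considered here.

The statement of Lemma~\ref{lem:laplace} is due to \citet{bousquet}, following work on the entropy method by \citet{ledoux}, \citet{massart} and \citet{rio}. Other routes to inequalities of this type pass through an abstract concentration theorem for product measures \citep{talagrand,panchenko01} or through infimum-convolution inequalities \citep{samson}. The short proof of \citet{panchenko03} uses Talagrand's inequality on the discrete cube and gives a suboptimal variance factor.

The part of our argument that we have not found in earlier work is the induction with two weights. The second moment estimate \eqref{eq:second} inside it is borrowed from the known bound on the variance of a supremum \citep[Theorem~11.10]{blm}; the underlying leave-one-out comparison also appears in \citet{bousquet} and \citet{kleinrio}. Changing one summand at a time goes back to Lindeberg, and potentials that average a supremum over a rescaled random future are used in online learning \citep{rakhlin}. Symmetrization \citep{blm} and binomial estimates for neighbor distances \citep{biau} are classical, and we write out the few lines that each requires.

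\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:main} states the results. Appendices~\ref{app:aux} and~\ref{app:smote} make up the entire proof of the main theorem. Appendices~\ref{app:kdeo} and~\ref{app:cor} treat \textsc{Kdeo} and the excess risk bounds.

\section{Problem setting}\label{sec:setting}

\subsection{Background}

The data $\mathcal D_n=(X_i,Y_i)_{1\le i\le n}$ are i.i.d.\ pairs in $\R^d\times\{0,1\}$, and $1$ is the minority label. For $y\in\{0,1\}$, write $\PP_y$ for the law of a feature given the label $y$, and $\E_y$ for the corresponding expectation. The features with label $y$ are $X_{y1},\dots,X_{yn_y}$, and their empirical measure is $\hat P_y$. Given the labels $Y_{1:n}$, the counts $n_y$ are fixed and these features are i.i.d.\ with law $\PP_y$.

For probability measures $P,Q$ and a class $\F$ of bounded functions, put
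\[
PG=\int G\,dP,\qquad \|P-Q\|_\F=\sup_{G\in\F}|PG-QG|.
\]
Given a loss $\ell:\R\to[0,\infty)$, the balanced risk of $g:\R^d\to\R$ is
\[
R_{1/2}(g)=\tfrac12\E_1[\ell(g(X))]+\tfrac12\E_0[\ell(-g(X))].
\]

\subsection{Oversampling techniques}

Suppose that $n_1\ge1$. Given the data, each method performs $m$ independent rounds. Round $i$ picks a \emph{seed} $\tilde X_{1i}$ with law $\hat P_1$ and moves it to a synthetic point $X^*_{1i}$.

\paragraph{\textsc{Smote}.}
Let $1\le k\le n_1-1$. Among the $n_1-1$ minority observations other than the seed, choose $\overline X_{1i}$ uniformly from the $k$ closest to it. Repeated values are counted with multiplicity, and ties are broken by any measurable rule. Then draw $X^*_{1i}$ uniformly on the segment from $\tilde X_{1i}$ to $\overline X_{1i}$. When $n_1=1$, the seed is not moved.

\paragraph{\textsc{Kdeo}.}
Let $h>0$ and let $K$ be a probability density on $\R^d$. Put $X^*_{1i}=\tilde X_{1i}+hW_i$, where the $W_i$ are i.i.d.\ with density $K$ and independent of the data and the seeds.

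\medskip
For either method, $\tilde P$ and $P^*$ denote the empirical measures of the $m$ seeds and of the $m$ synthetic points. The parameters $m$, $k$ and $h$ may depend on the labels.

\section{Main results}\label{sec:main}

The three assumptions below are those of \citet{ahmad}, and our four statements carry the same numbers as theirs. Euclidean balls are denoted by $B(x,r)$.

\begin{assumption}\label{a:mass}
For some $C_d>0$, the inequality $\PP_1(B(x,r))\ge\min\{C_dr^d,1\}$ holds whenever $x\in\supp(\PP_1)$ and $r>0$.
\end{assumption}

\begin{assumption}\label{a:class}
The class $\F$ is separable and consists of $L$-Lipschitz functions from $\R^d$ to $[-B,B]$, where $B>0$.
\end{assumption}

We use separability only in the following form: every member of $\F$ is a pointwise limit of a sequence from a fixed countable subclass. This holds for any class of continuous functions on $\R^d$.

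\begin{assumption}\label{a:rad}
There are numbers $\mathcal R_N(\F)$, $N\ge1$, such that
\[
\E\sup_{G\in\F}\frac1N\sum_{i=1}^N\varepsilon_iG(Z_i)\le\mathcal R_N(\F)
\]
whenever the $Z_i$ are i.i.d.\ with a law supported in $\supp(\PP_0)\cup\supp(\PP_1)$. Here the $\varepsilon_i$ are independent uniform signs, independent of the $Z_i$.
\end{assumption}

Set $\sigma_y^2=\sup_{G\in\F}\Var_{\PP_y}(G)$ and $\hat\sigma_1^2=\sup_{G\in\F}\Var_{\hat P_1}(G)$. For a given $\delta\in(0,1)$, abbreviate
\[
b(N,v)=4\mathcal R_N(\F)+\sqrt{\frac{2v\log(1/\delta)}{N}}+\frac{8B\log(1/\delta)}{3N}.
\]
Let $k_\delta=\max\{k,(d+1)\log(2n_1)+\log(8/\delta)\}$ if $n_1>1$, and $k_\delta=0$ otherwise. A bound that involves an empty sample is read as $+\infty$, so estimators may be defined arbitrarily in that case.

\begin{theorem}\label{th:smote}
Let Assumptions~\ref{a:mass}--\ref{a:rad} hold, and let $\delta\in(0,1/5)$ and $m\ge1$. With probability at least $1-5\delta$, the \textsc{Smote} sample satisfies
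\[
\sup_{G\in\F}\left|\frac1m\sum_{i=1}^mG(X^*_{1i})-\E_1[G(X)]\right|
\le b(m,\hat\sigma_1^2)+b(n_1,\sigma_1^2)+L\left(\frac{6k_\delta}{C_dn_1}\right)^{1/d}.
\]
When $n_1>1$, one may replace $6k_\delta$ by the smaller number $4\max\{k,\log(n_1/\delta)\}$.
\end{theorem}

Expanding the two terms $b$ gives exactly the bound of \citet[Theorem~1]{ahmad}. For the application to classification, let $\mathcal G$ be a class of real functions on $\R^d$, take $m=n_0$, and let $\hat g^*_{\mathcal G}$ minimize
\[
\sum_{i=1}^m\ell(g(X^*_{1i}))+\sum_{i=1}^{n_0}\ell(-g(X_{0i}))
\]
over $g\in\mathcal G$. The relevant class of losses is $\F_{\mathcal G}=\{\ell\circ g,\ \ell\circ(-g):g\in\mathcal G\}$.

\begin{corollary}\label{cor:smote}
Let Assumptions~\ref{a:mass}--\ref{a:rad} hold for $\F=\F_{\mathcal G}$, and let $\delta\in(0,1/7)$. With probability at least $1-7\delta$, the classifier trained with \textsc{Smote} satisfies
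\[
R_{1/2}(\hat g^*_{\mathcal G})-\inf_{g\in\mathcal G}R_{1/2}(g)
\le b(n_0,\sigma_0^2)+b(n_0,\hat\sigma_1^2)+b(n_1,\sigma_1^2)+L\left(\frac{6k_\delta}{C_dn_1}\right)^{1/d}.
\]
\end{corollary}

For \textsc{Kdeo}, only the last term changes. Suppose that $M_1(K)=\int\|w\|_2K(w)\,dw$ is finite, and put
\[
\Delta_m=2LhM_1(K)+\frac{2B\log(1/\delta)}{m}.
\]
\citet{ahmad} prove the next two statements with the coefficients $5$ and $19/3$ in place of the two coefficients $2$ in $\Delta_m$.

\begin{theorem}\label{th:kdeo}
Let Assumptions~\ref{a:class} and~\ref{a:rad} hold, and let $\delta\in(0,1/5)$ and $m\ge1$. With probability at least $1-5\delta$, the \textsc{Kdeo} sample satisfies
\[
\|P^*-\PP_1\|_\F\le b(m,\hat\sigma_1^2)+b(n_1,\sigma_1^2)+\Delta_m.
\]
\end{theorem}

\begin{corollary}\label{cor:kdeo}
Let Assumptions~\ref{a:class} and~\ref{a:rad} hold for $\F=\F_{\mathcal G}$, and let $\delta\in(0,1/7)$. With probability at least $1-7\delta$, the classifier trained with \textsc{Kdeo} satisfies
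\[
R_{1/2}(\hat g^*_{\mathcal G})-\inf_{g\in\mathcal G}R_{1/2}(g)
\le b(n_0,\sigma_0^2)+b(n_0,\hat\sigma_1^2)+b(n_1,\sigma_1^2)+\Delta_{n_0}.
\]
\end{corollary}

\begin{remark}[Why two weights are used]
One would like to bound a supremum of sums as one bounds a single sum in Bennett's inequality, by integrating out one observation at a time. The obstacle is that the contribution $D$ of one observation to the supremum has conditional second moment bounded by $v+2\E[D\mid\mathrm{past}]$, and not by the maximal variance $v$. Taylor's formula multiplies this by $\psi=e^\lambda-1-\lambda$, which leaves a random excess $2\psi\,\E[D\mid\mathrm{past}]$. In Lemma~\ref{lem:laplace}, each observation has weight $\lambda+2\psi$ until it is revealed. By convexity, lowering its weight to $\lambda$ gains at least that excess.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Ahmad et~al.(2025)]{ahmad}
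T.~Ahmad, M.~M. Kalan, F.~Portier and G.~Stupfler.
Concentration and excess risk bounds for imbalanced classification with synthetic oversampling.
\emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2510.20472.

\bibitem[Biau and Devroye(2015)]{biau}
G.~Biau and L.~Devroye.
\emph{Lectures on the Nearest Neighbor Method}. Springer, 2015.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Bousquet(2002)]{bousquet}
O.~Bousquet.
A Bennett concentration inequality and its application to suprema of empirical processes.
\emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.

\bibitem[Chawla et~al.(2002)]{chawla}
N.~V. Chawla, K.~W. Bowyer, L.~O. Hall and W.~P. Kegelmeyer.
SMOTE: Synthetic minority over-sampling technique.
\emph{J. Artificial Intelligence Res.}, 16:321--357, 2002.

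\bibitem[Kamalov et~al.(2026)]{kamalov}
F.~Kamalov, H.~Sulieman and W.~Pedrycz.
Theoretical convergence of SMOTE-generated samples. arXiv:2601.01927, 2026.

\bibitem[Klein and Rio(2005)]{kleinrio}
T.~Klein and E.~Rio.
Concentration around the mean for maxima of empirical processes.
\emph{Ann. Probab.}, 33:1060--1077, 2005.

\bibitem[Ledoux(1996)]{ledoux}
M.~Ledoux.
On Talagrand's deviation inequalities for product measures.
\emph{ESAIM Probab. Statist.}, 1:63--87, 1996.

\bibitem[Massart(2000)]{massart}
P.~Massart.
About the constants in Talagrand's concentration inequalities for empirical processes.
\emph{Ann. Probab.}, 28:863--884, 2000.

\bibitem[Panchenko(2001)]{panchenko01}
D.~Panchenko.
A note on Talagrand's concentration inequality.
\emph{Electron. Commun. Probab.}, 6:55--65, 2001.

\bibitem[Panchenko(2003)]{panchenko03}
D.~Panchenko.
Symmetrization approach to concentration inequalities for empirical processes.
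\emph{Ann. Probab.}, 31:2068--2081, 2003.

\bibitem[Rakhlin et~al.(2012)]{rakhlin}
A.~Rakhlin, O.~Shamir and K.~Sridharan.
Relax and randomize: From value to algorithms.
\emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Rio(2002)]{rio}
E.~Rio.
Une in\'egalit\'e de Bennett pour les maxima de processus empiriques.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38:1053--1057, 2002.

\bibitem[Sakho et~al.(2024)]{sakho}
A.~Sakho, E.~Malherbe and E.~Scornet.
Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. arXiv:2402.03819, 2024.

\bibitem[Samson(2007)]{samson}
P.-M. Samson.
Infimum-convolution description of concentration properties of product probability measures, with applications.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 43:321--338, 2007.

\bibitem[Talagrand(1996)]{talagrand}
M.~Talagrand.
New concentration inequalities in product spaces.
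\emph{Invent. Math.}, 126:505--563, 1996.

\bibitem[Xia and Klusowski(2026)]{xia}
E.~Xia and J.~M. Klusowski.
Classification imbalance as transfer learning. arXiv:2601.10630, 2026.

\bibitem[Xue and Kpotufe(2018)]{xue}
L.~Xue and S.~Kpotufe.
Achieving the time of 1-NN, but the accuracy of $k$-NN.
\emph{International Conference on Artificial Intelligence and Statistics}, 2018.

\end{thebibliography}

\appendix

\section{Auxiliary results}\label{app:aux}

The first lemma is the main step. The second turns it into a bound on a sampling error.

\begin{lemma}\label{lem:laplace}
Let $Z_1,\dots,Z_N$ be i.i.d. Let $f$ range over a finite nonempty family of bounded measurable functions with $f\le1$, $\E f(Z_1)=0$ and $\E f(Z_1)^2\le v$. Put $S=\max_f\sum_{i=1}^Nf(Z_i)$. For $\lambda>0$ and $\psi=e^\lambda-1-\lambda$,
\[
\log\E e^{\lambda S}\le(\lambda+2\psi)\,\E S+Nv\psi.
\]
\end{lemma}

\begin{proof}
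Put $\gamma=\lambda+2\psi$, write $\E_j$ for expectation given $Z_1,\dots,Z_j$, and define
\[
V_j=\E_j\max_f\Big\{\lambda\sum_{i\le j}f(Z_i)+\gamma\sum_{i>j}f(Z_i)\Big\}.
\]
Since $V_0=\gamma\,\E S$ and $V_N=\lambda S$, it suffices to show that $\E_{j-1}e^{V_j-V_{j-1}}\le e^{v\psi}$ for $1\le j\le N$. Fix $j$ and let
\[
\Phi(s)=\max_f\Big\{\lambda\sum_{i<j}f(Z_i)+sf(Z_j)+\gamma\sum_{i>j}f(Z_i)\Big\},
\qquad D=\frac{\Phi(\lambda)-\Phi(0)}{\lambda}.
\]
As $\Phi$ is convex and $\gamma\ge\lambda$, we have $\Phi(\gamma)\ge\Phi(0)+\gamma D$. As $\Phi(0)$ does not involve $Z_j$, we have $\E_j\Phi(0)=\E_{j-1}\Phi(0)$. Therefore
\begin{equation}\label{eq:step}
V_j-V_{j-1}=\E_j\Phi(\lambda)-\E_{j-1}\Phi(\gamma)\le\lambda\,\E_jD-\gamma\,\E_{j-1}D.
\end{equation}

Let $f_0$ be the first function attaining the maximum in $\Phi(0)$, and put $\xi=f_0(Z_j)$. Since $f_0$ depends only on $(Z_i)_{i\ne j}$, we have $\E_{j-1}\xi=0$ and $\E_{j-1}\xi^2\le v$. Taking $f=f_0$ in $\Phi(\lambda)$ gives $D\ge\xi$, and $f\le1$ gives $D\le1$. Hence $(1-D)^2\le(1-\xi)^2$, and so
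\begin{equation}\label{eq:second}
\E_{j-1}D^2\le v+2\,\E_{j-1}D.
\end{equation}

For $x\le1$, Taylor's formula gives $e^{\lambda x}-1-\lambda x=x^2\int_0^\lambda(\lambda-u)e^{ux}\,du\le\psi x^2$. By Jensen's inequality and \eqref{eq:second},
\[
\E_{j-1}e^{\lambda\E_jD}\le\E_{j-1}e^{\lambda D}\le1+\gamma\,\E_{j-1}D+v\psi\le e^{\gamma\E_{j-1}D+v\psi}.
\]
Together with \eqref{eq:step}, this gives $\E_{j-1}e^{V_j-V_{j-1}}\le e^{v\psi}$.
\end{proof}

\begin{lemma}\label{lem:sampling}
Let Assumptions~\ref{a:class} and~\ref{a:rad} hold. Let $Q_N$ be the empirical measure of i.i.d.\ variables $Z_1,\dots,Z_N$ whose law $Q$ is supported in $\supp(\PP_0)\cup\supp(\PP_1)$. If $\Var_Q(G)\le v$ for all $G\in\F$, then $\|Q_N-Q\|_\F\le b(N,v)$ with probability at least $1-2\delta$.
\end{lemma}

\begin{proof}
By separability and dominated convergence, the failure event is an increasing union of failure events for finite subclasses, with the same threshold. We may thus take $\F$ finite, and rescale so that $2B=1$. Put $t=\log(1/\delta)$, fix a sign, and apply Lemma~\ref{lem:laplace} to the functions $f=\pm(G-QG)$, $G\in\F$. With an independent copy $(Z_i')$ of the sample, Jensen's inequality and symmetry give
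\[
0\le\E S\le\E\max_G\sum_{i=1}^N\varepsilon_i\big(G(Z_i)-G(Z_i')\big)\le2N\mathcal R_N(\F).
\]
Choose $\theta=1+\sqrt{Nv/(2t)}$ and $\lambda=1/(\theta+1/3)$. Since $p!\ge2\cdot3^{p-2}$ for $p\ge2$, the exponential series gives $\psi\le\lambda^2/(2-2\lambda/3)=\lambda/(2\theta)$. By Markov's inequality, with probability at least $1-\delta$,
\[
S\le\frac{\log\E e^{\lambda S}+t}{\lambda}
\le2\,\E S+\frac{Nv}{2\theta}+\Big(\theta+\frac13\Big)t
\le4N\mathcal R_N(\F)+\sqrt{2Nvt}+\frac{4t}{3}.
\]
The last expression is $Nb(N,v)$. A union bound over the two signs finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:smote}}\label{app:smote}

We prove the bound conditionally on the labels, and may assume that $n_1\ge1$. As in \citet{ahmad}, write
\begin{equation}\label{eq:split}
\|P^*-\PP_1\|_\F\le\|\hat P_1-\PP_1\|_\F+\|\tilde P-\hat P_1\|_\F+\|P^*-\tilde P\|_\F.
\end{equation}
Apply Lemma~\ref{lem:sampling} with $Q=\PP_1$. Apply it again, given $\mathcal D_n$, with $Q=\hat P_1$, which is almost surely supported in $\supp(\PP_1)$. Outside an event of probability at most $4\delta$, the first two terms of \eqref{eq:split} sum to at most $b(n_1,\sigma_1^2)+b(m,\hat\sigma_1^2)$.

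The third term vanishes if $n_1=1$. Otherwise, put
\[
\kappa=\max\{k,\log(n_1/\delta)\}\le k_\delta,\qquad r=\left(\frac{4\kappa}{C_dn_1}\right)^{1/d},
\]
and let $A_i$ count the indices $j\ne i$ with $X_{1j}\in B(X_{1i},r)$. Given $X_{1i}$, this count is binomial with $n_1-1$ trials and success probability $q\ge\min\{4\kappa/n_1,1\}$, by Assumption~\ref{a:mass}. If $4\kappa\ge n_1$, then $A_i=n_1-1\ge k$ almost surely. If $4\kappa<n_1$, then $(n_1-1)q\ge4\kappa-1$, and Markov's inequality for $2^{-A_i}$ gives
\[
\PP(A_i<k\mid X_{1i})\le2^{k-1}(1-q/2)^{n_1-1}\le e^{\kappa-1-(4\kappa-1)/2}\le e^{-\kappa}\le\frac{\delta}{n_1}.
\]
So, with probability at least $1-\delta$, every minority observation has its $k$ nearest neighbors within distance $r$. In that case no seed is moved farther than $r$, and $\|P^*-\tilde P\|_\F\le Lr$ by the Lipschitz property. Inserting this in \eqref{eq:split} proves both assertions, with total failure probability at most $5\delta$. \qed

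\section{Proof of Theorem~\ref{th:kdeo}}\label{app:kdeo}

Condition on the labels again. The first two terms of \eqref{eq:split} are bounded as before. The third is at most $(2B/m)\sum_{i=1}^mT_i$, where the variables $T_i=\min\{1,Lh\|W_i\|_2/(2B)\}$ are i.i.d. Since $e^u\le1+2u$ on $[0,1]$,
\[
\E\exp\Big(\sum_{i=1}^mT_i\Big)\le(1+2\,\E T_1)^m\le\exp\big(mLhM_1(K)/B\big).
\]
By Markov's inequality, $\sum_iT_i\le mLhM_1(K)/B+\log(1/\delta)$ with probability at least $1-\delta$. The third term is then at most $\Delta_m$. \qed

\section{Proof of Corollaries~\ref{cor:smote} and~\ref{cor:kdeo}}\label{app:cor}

Condition on labels for which $n_0n_1>0$. As $m=n_0$, the classifier $\hat g^*_{\mathcal G}$ minimizes $\hat R(g)=\frac12P^*(\ell\circ g)+\frac12\hat P_0(\ell\circ(-g))$. Hence
\[
R_{1/2}(\hat g^*_{\mathcal G})-\inf_{g\in\mathcal G}R_{1/2}(g)
\le2\sup_{g\in\mathcal G}|\hat R(g)-R_{1/2}(g)|
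\le\|P^*-\PP_1\|_\F+\|\hat P_0-\PP_0\|_\F.
\]
Theorem~\ref{th:smote} or Theorem~\ref{th:kdeo}, both proved conditionally on the labels, bounds the first term with failure probability at most $5\delta$. Lemma~\ref{lem:sampling} bounds the second by $b(n_0,\sigma_0^2)$ with failure probability at most $2\delta$. Averaging over the labels gives the two corollaries. \qed

\end{document}
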